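\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\per}{per}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Seeded Graph Matching: Conditional Converses from Planted Subgraph Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Typicality matching aligns two correlated random graphs on $n$ vertices from an order of $\log n/I$ seeds, where $I$ is the mutual information between corresponding edges. We use average-case reductions to prove conditional converses for weakly correlated graphs. They restrict only the running time of the algorithm.

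For Erd\H{o}s-R\'enyi graphs of density $n^{-\alpha}$, $0<\alpha<1/2$, with $I\sim c\log n/n$ and $c>4$, we obtain a sharp threshold. With $(1+\epsilon)\log n/I$ seeds, almost all vertices are matched in polynomial time. With $(1-\epsilon)\log n/I$ seeds, no constant fraction of the other vertices can be matched in time $2^{O(n)}$. This converse assumes that a sparse planted dense subgraph on $k$ vertices, within a constant factor of its information threshold, cannot be found in time $2^{O(k)}$. For $\alpha>1/3$ we prove that the converse is equivalent to this assumption. For graphs with polynomially many, and at least $n^2$, layers of edges and $I=n^{-a}$, $0<a<1$, we show that the partite hypergraph planted clique conjecture rules out polynomial-time matching from $n^{a-\epsilon}$ seeds. In both settings, no seeds are needed if computation is unlimited.
\end{abstract}

\section{Introduction}
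Two networks that describe one population, such as two social networks or the protein interaction networks of two related species, tend to have correlated edges. Graph matching is the task of recovering the correspondence between their vertices. A few correctly matched pairs, called seeds, are often available, and practical de-anonymization attacks start from them \cite{NS}. An attacker wants to know how many seeds are enough. A network operator wants to know how many can leak before some feasible attack succeeds.

We study the second question in two models. i) \textbf{Sparse graphs:} these are correlated Erd\H{o}s-R\'enyi graphs with polynomially small edge density. ii) \textbf{Layered graphs:} here many dense correlated Erd\H{o}s-R\'enyi pairs share one hidden correspondence. Equivalently, each pair of vertices carries a string of bits, which is a case of the attributed graphs of \cite{SGE2} with a growing alphabet.

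Shirani, Garg and Erkip \cite{SGE} introduced the typicality matching strategy, for which they gave the sufficient seed size $2\log n/I$. They remarked, without proof, that about $\log n/I$ seeds are needed, because one seed reveals about $I$ nats of the label of a vertex. Later work showed that such a converse can only be computational, and that it fails at high correlation. With unlimited computation, seeds are unnecessary once $I$ is a large enough multiple of $\log n/n$ in the models above; see \cite{CK,WXY} for the Erd\H{o}s-R\'enyi thresholds. Seeded algorithms have been analyzed in many regimes \cite{YG,MX,FN}. Polynomial-time seedless algorithms are known above Otter's threshold \cite{MWXY}, and at every constant correlation when the degrees are polynomial in $n$ \cite{DL}. At vanishing correlation, the evidence for hardness concerns restricted algorithms, notably low-degree polynomials \cite{DDL}. For other planted problems, reductions transfer hardness to all efficient algorithms \cite{MW,HWX15,BBH,BB}. We know of no earlier reduction from a planted subgraph problem to the matching of correlated random graphs under a hidden bijection, with or without seeds.

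We give two such reductions. The first (Theorem \ref{th:sparse}) applies to sparse graphs of density $n^{-\alpha}$, $0<\alpha<1/2$, with $I\sim c\log n/n$ and $c>4$. It takes any algorithm that matches a constant fraction of the non-seed vertices from
\[
\Lambda\le(1-\epsilon)\frac{\log n}{I}
\]
seeds, and turns it into an algorithm for planted dense subgraph that is slower by a factor $2^{O(n)}$. The fastest algorithms we know for the latter problem take time $n^{\Theta(n)}$. Unless that can be improved to $2^{O(n)}$, the remark of \cite{SGE} is correct in this regime, constant included. For $\alpha>1/3$ we also reduce in the opposite direction (Theorem \ref{th:reverse}), so that no weaker assumption gives this converse. The second reduction (Theorem \ref{th:layered}) runs in polynomial time and starts from the partite hypergraph planted clique conjecture of \cite{BB}. For polynomially many, and at least $n^2$, layers and $I=n^{-a}$, $0<a<1$, it shows that typicality matching uses the optimal number of seeds up to a factor $n^{o(1)}$.

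The first converse needs an exponential-time assumption, and the second needs long edge attributes. We do not obtain a polynomial-time reduction from planted clique to ordinary Erd\H{o}s-R\'enyi matching.

Several ideas come from earlier work. Paying a factor $2^{O(n)}$ to make a map bijective has a worst-case precedent in Cygan et al.\ \cite{Cygan}. Section \ref{sec:reverse} uses the classical association graph \cite{Barrow}. Section \ref{sec:layered} uses the Feistel construction \cite{LR}, the conversion of bits to Gaussians from \cite{MW,BBH}, and linear maps of Gaussian data and guessed clique vertices as in \cite{BB}.

Section II defines the models and the assumptions. Section III treats sparse graphs, Section IV treats layered graphs, and Section V concludes.

\section{Problem Formulation}
Logarithms are natural. The distance between two distributions is their total variation distance, and ``with high probability'' means with probability $1-o(1)$. Algorithms may be randomized and know the model parameters. As is customary, we ignore the rounding of real numbers.

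\begin{Definition}
Let $P$ be a distribution on pairs of symbols, with mutual information $I$. A correlated pair consists of two arrays $G^1=(X_e)$ and $G^2=(Y_e)$, indexed by the two-element subsets of $[n]$, and a uniformly random permutation $\pi$ of $[n]$. Given $\pi$, the pairs $(X_e,Y_{\pi(e)})$ are independent with distribution $P$.
\end{Definition}

\begin{Definition}
A matching algorithm with $\Lambda$ seeds receives $G^1$, $G^2$ and the restriction of $\pi$ to $\cS=[\Lambda]$. It outputs a map $\hat\pi$. It $\gamma$-matches if $\hat\pi(u)=\pi(u)$ for at least $\gamma n$ vertices $u\notin\cS$.
\end{Definition}

To \emph{scramble} an instance is to relabel the non-seed vertices of $G^1$, and all vertices of $G^2$, by independent uniform permutations. Our reductions scramble each instance before calling the matching algorithm, and undo the relabeling afterwards. They therefore only have to give the aligned array $(X_e,Y_{\pi(e)})_e$ the correct distribution, up to the order of the non-seed vertices.

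\begin{Definition}
The sparse model with constants $0<\alpha<1/2$ and $c>4$ has symbols in $\{0,1\}$. Both marginals of $P$ have mean $p=n^{-\alpha}$, and the correlation coefficient is $\rho=\sqrt{2c\log n/n}$.
\end{Definition}

Put $p_0=p(1-\rho)$ and $s=\rho/(1-p_0)$. A pair with distribution $P$ can be written as
\begin{equation}\label{eq:or}
Y=Z\vee(X\wedge\xi),
\end{equation}
where $X,Z,\xi$ are independent Bernoulli variables with means $p,p_0,s$. Cullina and Kiyavash \cite{CK} showed that $\pi$ can be recovered exactly, without seeds, if $(\sqrt{P_{11}P_{00}}-\sqrt{P_{10}P_{01}})^2\ge(2\log n+\omega(1))/n$. Here the left side is $(1+o(1))\rho^2/4$, so the condition holds for $c>4$.

\begin{Definition}
The layered model with $L$ layers and correlation $\rho=o(1)$ has symbols in $\{\pm1\}^L$. Under $P$ the coordinate pairs are independent, and each consists of two fair signs with correlation $\rho>0$.
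\end{Definition}

The \emph{signature} of a vertex with respect to $d$ matched vertices lists its $d$ symbols towards them. For signatures $x$ in $G^1$ and $y$ in $G^2$, let $\ell_d(x,y)$ be the ratio of $P^d(x,y)$ to the product of its marginals. In both models, a single binary coordinate has likelihood ratio $1+\zeta$ with $\max|\zeta|=o(1)$, and $\E\zeta=0$, $\E\zeta^2=\rho^2$ under the product of the marginals. Taylor expansion gives $I\sim\rho^2/2$ in the sparse model, $I\sim L\rho^2/2$ in the layered model, and
\begin{equation}\label{eq:mgf}
\E_{P^d}[\ell_d^{\,t}]=\exp\big((1+o(1))\,t(1+t)\,dI\big)\qquad\text{for each fixed real }t .
\end{equation}

The following achievability result is a routine variant of typicality matching \cite{SGE}.

\begin{Proposition}\label{prop:tms}
In either model, fix $\epsilon>0$ and let $\Lambda\ge(1+\epsilon)\log n/I$. A polynomial-time algorithm matches all but $o(n)$ vertices with high probability.
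\end{Proposition}
\begin{proof}
Match $u$ to $v$ if $v$ is the only non-seed vertex for which $\ell_\Lambda\ge n^{1+\epsilon/2}$. For a wrong $v$ we have $\E\ell_\Lambda=1$, so some wrong $v$ passes with probability at most $n^{-\epsilon/2}$. The right one fails with probability $o(1)$, by Markov's inequality and \eqref{eq:mgf} with a small negative $t$.
\end{proof}

We now define the two problems from which we reduce.

\begin{Definition}
A planted dense subgraph instance with parameters $(N,k,q,r)$ is a graph $H$ on $[N]$ with a hidden, uniformly random $k$-set $K$. Given $K$, edges appear independently, with probability $q+r$ inside $K$ and $q$ elsewhere. We write $\mathrm{PDS}_k(\alpha,\mu,b)$ for the case
\[
N=k\lceil k^{\mu}\rceil,\qquad q=k^{-2\alpha},\qquad kr^2/q=b\log k .
\]
\end{Definition}

\begin{Assumption}[at exponent $\alpha$]\label{as:pds}
For all constants $\mu,b>0$, every algorithm with running time $2^{O(k)}$ finds $K$ in $\mathrm{PDS}_k(\alpha,\mu,b)$ with probability $o(1)$.
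\end{Assumption}

These parameters are within a constant factor of the information threshold \cite{HWX17}. They are polynomially far from the condition $k^2r^2/(Nq)=\Omega(1)$ required by spectral methods and belief propagation \cite{HWX18}, and low-degree lower bounds support the hardness of recovery below that condition \cite{SW}. The best method we know guesses enough vertices of $K$ to recognize the others by their degrees. It has to guess $\Theta(k)$ vertices, which takes time $k^{\Theta(k)}$. The analogous assumption for a clique of size $k=b\log N$ in a graph of density $1/2$ is a case of the planted clique conjecture. In the sparse setting, however, Assumption \ref{as:pds} is stronger than the usual conjecture of polynomial-time hardness.

\begin{Definition}
Split $[N]$ into $k$ known parts of equal size. In the partite hypergraph planted clique problem, each four-element subset of $[N]$ carries a bit. Under the null hypothesis the bits are independent and fair. Under the planted hypothesis, a set $K$ is formed by choosing one uniform vertex from each part, and the bits of the subsets of $K$ are reset to $1$.
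\end{Definition}

\begin{Assumption}\label{as:hpc}
For every fixed $\delta>0$ and every sequence of parameters with $N\to\infty$ and $k\le N^{1/2-\delta}$, the acceptance probabilities of any polynomial-time test under the two hypotheses differ by $o(1)$.
\end{Assumption}

This follows from the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler \cite{BB}, which makes the same assertion for all $k=o(\sqrt N)$.

\section{Sparse Graph Matching}
\subsection{From Planted Dense Subgraph to Seeded Matching}
The reduction reads each vertex of $H$ as a claim that $\pi(u)=v$, where the vertices of $K$ are the true claims. An edge of $H$ between the claims $(u,v)$ and $(u',v')$ produces an edge $\{u,u'\}$ in $G^1$ and an edge $\{v,v'\}$ in $G^2$. There are three difficulties. The true claims must form a bijection. The seeds must be correlated with this bijection, which the reduction does not know. Finally, the false claims must leave no trace in the two graphs.

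To handle the first two, we generate the signatures first and draw the claims according to their likelihoods. With probability $e^{-O(n)}$ the planted claims form a bijection, and this bijection is then an exact sample from the posterior distribution. To handle the third, we add noise edges whose distribution cancels the dependence created by the false claims.

\begin{Theorem}\label{th:sparse}
Fix $0<\alpha<1/2$, $c>4$, $\epsilon,\gamma\in(0,1)$ and $0<\mu\le\min(\alpha/4,\epsilon/8)$. There is a constant $b$ with the following property. Suppose that an algorithm with running time $T(n)$ and $\Lambda\le(1-\epsilon)\log n/I$ seeds $\gamma$-matches in the sparse model with probability $\eta_n$. Then an algorithm with running time $2^{O(n)}T(n)$ finds $K$ in $\mathrm{PDS}_n(\alpha,\mu,b)$ with probability at least $\eta_n-o(1)$.

In particular, under Assumption \ref{as:pds}, $\eta_n\to0$ whenever $T(n)=2^{O(n)}$.
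\end{Theorem}

Throughout this subsection,
\[
m=\lceil n^\mu\rceil,\qquad J=\lceil 6/\alpha\rceil,\qquad D=\lceil 24/\epsilon\rceil,\qquad b=\max(200cJ^4D^4,\ 96/\gamma).
\]
Thus $N=nm\le n^2$, $q=p^2$, and $r=p\rho\sqrt{b/(2c)}=o(q)$. The reduction has four steps. We start with a smoothing lemma, which supplies the typical sets for the first step.

\begin{Lemma}\label{lem:prune}
Let $F$ be a distribution on a finite product set, with marginals $F_1,F_2$. Suppose that the pairs with $F(x,y)>BF_1(x)F_2(y)$ have total probability at most $\delta<1/2$. There is a set $\cT$ with $F(\cT^c)\le2\delta$ such that $Q=F(\cdot\mid\cT)$ satisfies $Q(x,y)\le25B\,Q_1(x)Q_2(y)$ for all $x,y$. It can be computed in time polynomial in the size of the product set.
\end{Lemma}
\begin{proof}
Delete the exceptional pairs. Then, as long as some row or column keeps a positive fraction smaller than $1/5$ of its original mass, delete the rest of it. Let $\cT$ be what remains.

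Each deletion of a line removes at most a quarter of the mass already missing from that line. Each line is deleted at most once, and each pair lies on two lines. Hence $F(\cT^c)\le\delta+\frac14\cdot2F(\cT^c)$, which is the first claim. On $\cT$, the ratio $Q/(Q_1Q_2)$ equals $F/(F_1F_2)$ multiplied by $F(\cT)/(F(\cT\mid x)F(\cT\mid y))\le25$.
\end{proof}

\textbf{Step 1: signatures.} Split $[n]$ into the seeds $\cS$, a reserve $\cR$ of size $h=\lfloor n/\log^2n\rfloor$, and a set $\cU$ of size $n'\ge n/2$. The hidden permutation will be the identity on $\cS\cup\cR$. The reserve will hold the few vertices that the seeds nearly identify.

Apply Markov's inequality and \eqref{eq:mgf}, first with $t=\epsilon/4$ and then with $t=12/\epsilon$. Since $hI\to0$, we get
\[
P^\Lambda(\ell_\Lambda>n^{1-\epsilon/2})\le n^{-\epsilon^2/16+o(1)},\qquad P^h(\ell_h>n^{\epsilon/4})\le2n^{-3}.
\]
Let $\cT_1$ and $\cT_2$ be the sets that Lemma \ref{lem:prune} gives for these two bounds. Define $Q=P^\Lambda(\cdot\mid\cT_1)\otimes P^h(\cdot\mid\cT_2)$. This is a distribution on pairs of signatures with respect to $\cS\cup\cR$, and
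\begin{equation}\label{eq:w}
w(x,y):=\frac{Q(x,y)}{Q_1(x)Q_2(y)}\le625\,n^{1-\epsilon/4}.
\end{equation}

Draw the symbol pairs inside $\cS$ and inside $\cR$ from $P$. Draw $\nu\sim\mathrm{Bin}(n-\Lambda,P^\Lambda(\cT_1^c))$, and stop if $\nu>h$. Draw the signature pairs of $\nu$ reserve vertices with respect to $\cS$ from $P^\Lambda(\cdot\mid\cT_1^c)$, and those of the other reserve vertices from $P^\Lambda(\cdot\mid\cT_1)$. Finally, draw a uniform permutation $\pi_0$ of $\cU$ and independent pairs $(x_u,y_{\pi_0(u)})\sim Q$ for $u\in\cU$. Give $u$ the signature $x_u$ in $G^1$, give $v$ the signature $y_v$ in $G^2$, and discard $\pi_0$.

Only the symbols inside $\cU$ remain to be chosen. For $u,v\in\cU$ put $w_{uv}=w(x_u,y_v)$ and $W_{uv}=w_{uv}/\sum_{v'}w_{uv'}$. We write $\per$ for the permanent.

\begin{Lemma}\label{lem:sig}
(a) Suppose that the pairs $(X_e,Y_{\pi_0(e)})$, $e\subset\cU$, are drawn independently from $P$. After scrambling, the instance and its permutation are within distance $o(1)$ of the sparse model.

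(b) Given the output of Step 1, the probability that $\pi_0=\sigma$ is $\prod_uW_{u\sigma(u)}/\per W$.

(c) With high probability, all entries of $W$ are $O(n^{-\epsilon/4})$, all its column sums are at most $4$, and $\per W\ge e^{-2n}$.
\end{Lemma}
\begin{proof}
(a) In the sparse model, the signature pairs of the non-seed vertices with respect to $\cS$ are independent. The number of them outside $\cT_1$ is distributed as $\nu$, and $\E\nu=o(h)$. With high probability we can therefore reorder the vertices so that all of these lie in $\cR$. The other symbols are independent of these signatures, so their distribution does not change. Conditioning on $\cT_2$ for every vertex of $\cU$ changes the distribution by $O(n^{-2})$.

(b) Given $\pi_0=\sigma$, the two lists of signatures have density $\prod_uw_{u\sigma(u)}$ with respect to $Q_1^{n'}\otimes Q_2^{n'}$. Apply Bayes' rule. Rescaling the rows of $w$ does not affect the result.

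(c) Condition on $\pi_0$ and $x_u$. The entries $w_{uv}$ with $v\ne\pi_0(u)$ are independent, have mean $1$, and obey \eqref{eq:w}. The same holds for columns. By Chernoff's bound, all row and column sums of $w$ lie in $[n'/2,2n']$, except with probability $\exp(-\Omega(n^{\epsilon/4}))$. This gives the first two claims.

Averaged over $\pi_0$, the lists have density $\per(w)/n'!$. Under the distribution that it defines, a density is below $1/n$ with probability at most $1/n$. So with high probability $\per W\ge n'!/(n(2n')^{n'})\ge e^{-2n}$.
\end{proof}

Step 1 is performed once. Steps 2 and 3 make up a \emph{trial}. We run $\lceil e^{4n}\rceil$ independent trials, all with the same graph $H$ and the same signatures.

\textbf{Step 2: claims.} Partition $[N]$ uniformly at random into rows $R_1,\dots,R_n$ of size $m$. For each $u\in\cU$ and $z\in R_u$, independently choose a target $\phi(z)\in\cU$, equal to $v$ with probability $W_{uv}$. The other rows are not used. Call the trial \emph{good} if every row $R_u$ contains exactly one vertex $z_u$ of $K$, and if $\pi(u):=\phi(z_u)$ is a permutation of $\cU$. The reduction cannot tell whether a trial is good.

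\begin{Lemma}\label{lem:claims}
Fix $K$ and an output of Step 1 that has the properties in Lemma \ref{lem:sig}(c). A trial is good with probability at least $e^{-3n}$. Given that it is good, $\pi$ has the distribution in Lemma \ref{lem:sig}(b), and with high probability
\begin{equation}\label{eq:load}
|\phi^{-1}(v)\cap R_u|\le D\quad\text{and}\quad|\phi^{-1}(v)|\le8m\qquad\text{for all }u,v\in\cU .
\end{equation}
\end{Lemma}
\begin{proof}
The rows split $K$ as required with probability $m^n/\binom{nm}{n}\ge n!/n^n\ge e^{-n}$. Given this, the planted targets form a particular permutation $\sigma$ with probability $\prod_uW_{u\sigma(u)}$. These products sum to $\per W\ge e^{-2n}$, which proves the first two claims.

The conditioning does not affect the targets of vertices outside $K$. For given $u$ and $v$, the probability that $D$ such vertices of $R_u$ have target $v$ is at most $(mW_{uv})^D=O(n^{-\epsilon D/8})=O(n^{-3})$. The total number of such vertices with target $v$ is a sum of independent indicators with mean at most $4m$. It reaches $8m$ with probability $e^{-\Omega(m)}$. Exactly one planted vertex has target $v$, so a union bound gives \eqref{eq:load}.
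\end{proof}

\textbf{Step 3: edges.} Define
\[
a=q(1-q-r)(1-q)^{m^2-2},\quad a'=r(1-q)^{m^2-2},\quad\theta=\frac{ps}{a'},\quad f=\theta am^2,\quad\kappa=\frac{2Jf}{p}.
\]
Since $qm^2\to0$, we have $\theta\sim\sqrt{2c/b}$. Hence, for large $n$,
\begin{equation}\label{eq:theta}
\theta\le\frac1{8J^2D^2},\qquad\kappa\le2J\theta pm^2=O(n^{-\alpha/2}).
\end{equation}
Let $\psi(j)=e^{-\kappa}\kappa^j/j!$, with $\psi(-1)=0$. For $0\le j\le J$ let $g_j=p\,\psi(j)\,(1-s-\frac{j}{2J})\ge0$. For each $e=\{u,u'\}\subset\cU$, process the block $R_u\times R_{u'}$ independently as follows.
\begin{enumerate}
\item If the block contains exactly one edge of $H$, accept that edge with probability $\theta$. If it is accepted, set $X_e=1$ and \emph{emit} the edge, together with a Poisson$(\kappa)$ number of independent uniform elements of the block.
\item Suppose that no edge is accepted. With probability $g_j/(1-ps-f)$, for $0\le j\le J$, set $X_e=1$ and emit $j$ independent uniform elements of the block. With the remaining probability set $X_e=0$ and emit nothing.
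\end{enumerate}
Each emitted $(z,z')$ with $\phi(z)\ne\phi(z')$ puts a mark on $\{\phi(z),\phi(z')\}$. Let $d_{vv'}$ be the number of pairs in $\phi^{-1}(v)\times\phi^{-1}(v')$ whose rows are adjacent in $G^1$, and let $\beta=-\log(1-p_0)$. Put on each $\{v,v'\}\subset\cU$ a further Poisson number of marks, with mean $\max(0,\beta-\kappa d_{vv'}/m^2)$. Set $Y_{vv'}=1$ if and only if $\{v,v'\}$ has a mark.

\begin{Lemma}\label{lem:edges}
Fix $K$, and fix the rows and targets of a good trial satisfying \eqref{eq:load}. Then $(X_e,Y_{\pi(e)})_{e\subset\cU}$ is within distance $O(1/n)$ of an array of independent pairs with distribution $P$.
\end{Lemma}
\begin{proof}
We compare Step 3 with an \emph{ideal} emission process. In that process, independently for each $e=\{u,u'\}$, the symbol $X_e$ is Bernoulli$(p)$. If $X_e=1$, the block emits the true element $(z_u,z_{u'})$ with probability $s$, and independently emits a Poisson$(\kappa)$ number of uniform elements. If $X_e=0$, it emits nothing.

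In Step 3, the blocks are independent because they use disjoint sets of edges of $H$. A given element other than the true one is the only edge of its block with probability $a$. For the true element this probability is $(q+r)(1-q)^{m^2-1}=a+a'$. Acceptance can therefore be described as follows: the true element is accepted with probability $\theta a'=ps$, and a uniform element of the block is accepted with probability $\theta am^2=f$.

It follows that the block emits the true element and $j$ uniform elements with probability $ps\,\psi(j)$. For $j\le J$, it has $X_e=1$ and emits only $j$ uniform elements with probability
\[
f\psi(j-1)+g_j=p\,\psi(j)\frac{j}{2J}+g_j=p(1-s)\psi(j).
\]
Both probabilities agree with the ideal process. In either process, more than $J$ uniform elements are emitted with probability at most $\kappa^J=O(n^{-3})$. The only other outcome is $X_e=0$. Summing over the blocks, the two processes are within distance $O(1/n)$.

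Now consider the ideal process. By \eqref{eq:load}, at most $64m^2$ pairs of rows can contribute to $d_{vv'}$, and each contributes at most $2D^2$. At least $J$ of these pairs are edges of $G^1$ with probability at most $(64m^2p)^J=O(n^{-3})$. So, except with probability $O(1/n)$, every $d_{vv'}$ is at most $2JD^2$. By \eqref{eq:theta}, we then have
\[
\kappa d_{vv'}/m^2\le4J^2D^2\theta p\le p/2\le\beta .
\]

Condition on such a graph $G^1$. By Poisson splitting, the uniform emissions put independent Poisson$(\kappa d_{vv'}/m^2)$ numbers of marks on the pairs $\{v,v'\}$. Adding the further marks gives independent Poisson$(\beta)$ counts, each of which is positive with probability $p_0$. Independently, each edge $e$ of $G^1$ marks $\pi(e)$ with probability $s$. This is the representation \eqref{eq:or}.
\end{proof}

\textbf{Step 4: decoding.} In each trial, run the matching algorithm for time $T(n)$ on the scrambled instance. From its output form
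\[
\hat K=\{z\in R_u:\ u\in\cU,\ \phi(z)=\hat\pi(u)\},
\]
and discard the trial if $|\hat K|>Dn$. For each $S\subset\hat K$ of size $\lceil\gamma n/2\rceil$, let $K(S)$ consist of $S$ and all other vertices with at least $|S|(q+r/2)$ neighbors in $S$. List every $n$-set that differs from some $K(S)$ in at most $t_0=\lceil n/\log n\rceil$ vertices. Among the sets listed in all trials, output one that spans the most edges of $H$.

\begin{Lemma}\label{lem:decode}
With high probability, $|K(S)\triangle K|\le t_0$ for every $S\subset K$ of size $\lceil\gamma n/2\rceil$, and $K$ spans more edges than any other $n$-set.
\end{Lemma}
\begin{proof}
Fix $S\subset K$. The vertices outside $S$ are misclassified independently. By Chernoff's bound, each is misclassified with probability at most $\exp(-|S|r^2/(12q))\le n^{-\gamma b/24}\le N^{-2}$. So there are $t_0$ or more errors with probability at most $N^{-t_0}\le e^{-n}$. There are at most $2^n$ choices of $S$, which proves the first claim.

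An $n$-set that replaces $j$ vertices of $K$ loses $M\ge j(n-1)/2$ pairs inside $K$ and gains $M$ other pairs. By the Bhattacharyya bound, it spans at least as many edges as $K$ with probability at most $\exp(-M(\sqrt{q+r}-\sqrt q)^2)\le n^{-bj/9}$. There are at most $n^{3j}$ such sets, and $b\ge96$. Sum over $j\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sparse}]
The sets $\cT_1$ and $\cT_2$ are computed in time $2^{O(n)}$. Each trial lists at most $2^{Dn}(N+1)^{t_0}=2^{O(n)}$ sets. The total running time is therefore $2^{O(n)}T(n)$.

By Lemmas \ref{lem:sig}(c) and \ref{lem:claims}, a good trial exists with high probability. Consider the first one. Given $K$ and the output of Step 1, its rows and targets are distributed as those of a single trial conditioned on being good, and they are independent of $H$. By Lemma \ref{lem:claims}, the output of Step 1 together with $\pi$ is within distance $o(1)$ of that output together with $\pi_0$. By Lemmas \ref{lem:edges} and \ref{lem:sig}(a), the scrambled instance and its permutation are within distance $o(1)$ of the sparse model.

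So the algorithm $\gamma$-matches in this trial with probability at least $\eta_n-o(1)$. When it does, $|\hat K\cap K|\ge\gamma n-h\ge\lceil\gamma n/2\rceil$, and \eqref{eq:load} gives $|\hat K|\le Dn$. On the event of Lemma \ref{lem:decode}, the set $K$ is then listed and is the output.
\end{proof}

\subsection{From Seeded Matching to Planted Dense Subgraph}\label{sec:reverse}
We next show that Assumption \ref{as:pds} cannot be weakened when $\alpha>1/3$. Slightly fewer than $\log n/I$ seeds leave each vertex a short list of candidates. The graph that records which candidates share an edge is then a few edits away from a planted dense subgraph instance.

\begin{Theorem}\label{th:reverse}
Fix $1/3<\alpha<1/2$. The following are equivalent.
\begin{enumerate}
\item Assumption \ref{as:pds} holds at exponent $\alpha$.
\item For all $c>4$ and $\epsilon,\gamma\in(0,1)$, every algorithm with running time $2^{O(n)}$ and $\lfloor(1-\epsilon)\log n/I\rfloor$ seeds $\gamma$-matches in the sparse model with probability $o(1)$.
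\end{enumerate}
\end{Theorem}
\begin{proof}
By Theorem \ref{th:sparse}, the first statement implies the second. For the other direction, suppose that an algorithm solves $\mathrm{PDS}_k(\alpha,\mu,b)$ in time $2^{O(k)}$ with probability $\eta_k\not\to0$. Take $n=2k$, a large constant $c\ge8b$, and $\epsilon>0$ with $2\epsilon<\mu$ and $8\epsilon<3\alpha-1$. We show how to $\frac14$-match with probability at least $\eta_k-o(1)$.

\emph{Candidates.} Fix a set $U$ of $k$ non-seed vertices of $G^1$. For $u\in U$ and a non-seed vertex $v$ of $G^2$, call $(u,v)$ a candidate if $\ell_\Lambda\ge n^{1-2\epsilon}$. Given the signature of a vertex, its wrong partners pass this test independently, each with probability at most $n^{-1+2\epsilon}$. By \eqref{eq:mgf} with $t=-\epsilon/2$, a true pair fails it with probability at most $n^{-\epsilon^2/4+o(1)}$.

We try all $2^{O(n)}$ ways of adding at most $n/\log n$ candidates. With high probability, one of them adds exactly the missing true pairs, and every vertex then lies in at most $d=3n^{2\epsilon}$ candidates. Condition on this candidate set and on $\pi$. The symbols between non-seed vertices have not been used.

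\emph{The association graph.} For a pair $\omega=\{(u,v),(u',v')\}$ of candidates with $u\ne u'$ and $v\ne v'$, put $e(\omega)=\{u,u'\}$, $e'(\omega)=\{v,v'\}$ and $H_\omega=X_{e(\omega)}Y_{e'(\omega)}$. Let every other pair of candidates be an edge of $H$ independently with probability $pp_0$. These other pairs are left unchanged in what follows. Call $\omega$ true if both of its candidates are true.

Let $H^*$ have independent edges, with probability $pp_0+p\rho$ on true pairs and $pp_0$ elsewhere. We claim that $H$ and $H^*$ can be coupled so that the expected number of differences is
\begin{equation}\label{eq:edit}
O(n^2d^4p^3)=o(n/\log n).
\end{equation}

First compare $H$ with the graph $H'_\omega=X_{e(\omega)}Y'_\omega$. Here the $Y'_\omega$ are Bernoulli variables, independent of each other and of $G^1$, with mean $p_0+\rho$ for true $\omega$ and $p_0$ otherwise. Condition on $G^1$, and call $\omega$ active if $X_{e(\omega)}=1$. Say that an active $\omega$ clashes if another active pair has the same $e'$, or if $\omega$ is not true and $\pi^{-1}(e'(\omega))$ is an edge of $G^1$. By \eqref{eq:or}, we may take $Y'_\omega=Y_{e'(\omega)}$ for all active pairs that do not clash, and draw the others afresh. Each clash then causes a difference with probability $O(p)$.

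There are at most $nd^3$ pairs $\omega$ for which $(u,v')$ and $(u',v)$ are also candidates, and each is active with probability $p$. There are at most $n^2d^2$ other pairs. For one of them to clash, $G^1$ must contain $e(\omega)$ and one of at most $d^2+1$ other specified edges, which has probability $O(p^2d^2)$. The expected number of differences is $O(nd^3p^2+n^2d^4p^3)$, which is within \eqref{eq:edit}.

Next compare $H'$ with $H^*$. Group the pairs $\omega$ by $e(\omega)$. In both graphs the groups are independent, and each has at most $d^2$ members. In both, two given members are simultaneously edges with probability $O(p^3)$. Outcomes with two or more edges therefore contribute $O(d^4p^3)$ to the expected number of edges in a group. Each single $\omega$ has the same edge probability in the two graphs, so the probabilities of the one-edge outcomes differ by $O(d^4p^3)$ in total. A maximal coupling of a group thus has $O(d^4p^3)$ expected differences. Summing over the groups proves \eqref{eq:edit}.

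\emph{Finding the true candidates.} We try all $2^{O(n)}$ ways of editing at most $n/\log n$ pairs of $H$. With high probability one of them gives $H^*$. Let $N,q,r$ be the parameters of $\mathrm{PDS}_k(\alpha,\mu,b)$. Then $p^2\le q\le2p^2$, and $\lambda:=r/(p\rho)\le\sqrt{2b/c}\le1/2$.

In each edited graph, turn every non-edge into an edge with probability $\lambda_0=q-\lambda pp_0$, and keep every edge with probability $\lambda_0+\lambda$. Pad the graph to $N\ge kd$ vertices, using edge probability $q$ for the new pairs, and relabel it at random. Applied to $H^*$, this gives exactly an instance of $\mathrm{PDS}_k(\alpha,\mu,b)$ whose planted set consists of the true candidates. Run the assumed algorithm on each of these graphs, and keep the outputs that define injections of $U$. With probability at least $\eta_k-o(1)$, the restriction $\pi|_U$ is among them.

\emph{Selection.} Output the kept injection $\sigma$ that maximizes $\sum_{e\subset U}X_eY_{\sigma(e)}$. For a fixed $\sigma$ that agrees with $\pi$ at $j$ vertices, this sum has mean $\binom k2p^2+(\binom j2+O(k))\rho p(1-p)$. Its terms interact along disjoint paths and cycles, so they split into three classes of independent terms. By Bernstein's inequality, the sum deviates from its mean by $\binom k2\rho p/4$ with probability at most $\exp(-\Omega(k^2\rho^2))=\exp(-\Omega(ck\log n))$, with an absolute implied constant. For large $c$ this allows a union bound over all $n^k$ injections. So with high probability, $\pi|_U$ beats every injection with $j\le k/2$. The output then has more than $n/4$ correct values.
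\end{proof}

\section{Layered Graph Matching}\label{sec:layered}
The reduction of Theorem \ref{th:sparse} has to wait exponentially long for a bijection. Here we build the bijection directly from a planted clique, by two Feistel rounds. Whether $\pi(u)=v$ then depends on two clique vertices. An edge to a seed therefore needs information about two clique vertices, and an edge between non-seed vertices needs information about four. The layers provide enough room to carry this information with little loss.

\begin{Theorem}\label{th:layered}
Suppose that Assumption \ref{as:hpc} holds, and fix $\epsilon,\gamma\in(0,1)$. Consider any sequence of layered models in which $L\le n^{O(1)}$, $\Lambda\le n/2$, $n-\Lambda$ is a perfect square, and
\[
\Big(\Lambda+1+\frac{n^2}{L}\Big)I\le n^{-\epsilon}.
\]
Every polynomial-time algorithm with $\Lambda$ seeds $\gamma$-matches with probability $o(1)$.
\end{Theorem}

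The proof uses two standard transformations \cite{MW,BBH,BB}. We call a random vector a \emph{noisy copy} of $x$ if it equals $x$ plus a standard Gaussian vector.

\begin{Lemma}\label{lem:gauss}
(a) There is an efficient random map that sends the bit $1$ to $\mathcal N(1/\log N,1)$, and sends a fair bit to within distance $e^{-\Omega(\log^2N)}$ of $\mathcal N(0,1)$.

(b) Given a matrix $A$ with operator norm at most $B$, a noisy copy of $x$ can be efficiently turned into a noisy copy of $Ax/B$.
\end{Lemma}
\begin{proof}
(a) Let $\varphi$ be the standard normal density and $\tau_0=1/\log N$. On input $1$, sample from $\varphi(y-\tau_0)$. On input $0$, sample by rejection from the density proportional to the positive part of $2\varphi(y)-\varphi(y-\tau_0)$. The negative part is supported on $y>(\log2)/\tau_0$, so its mass is $e^{-\Omega(\log^2N)}$.

(b) Map $z$ to $Az/B+(\mathrm{Id}-AA^{\top}/B^2)^{1/2}g$, where $g$ is an independent standard Gaussian vector.
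\end{proof}

\begin{proof}[Proof of Theorem \ref{th:layered}]
Write $n-\Lambda=t^2$ and let $M=\lceil n^{\epsilon/6}\rceil$. Take a hypergraph instance with $k=2t+2$ parts of size $tM$. Then $n\le N\le n^2$ and $k^2/N=O(1/M)$, so Assumption \ref{as:hpc} applies. Set two parts aside, and name the others $A_i$ and $B_j$ for $i,j\in\mathbb Z_t$. Divide each of these into $t$ groups of $M$ vertices, indexed by $\mathbb Z_t$.

\emph{The permutation.} Under the planted hypothesis, let $a_i$ and $b_j$ be the indices of the groups of $A_i$ and $B_j$ that meet $K$. Identify the non-seed vertices with $\mathbb Z_t^2$, and define
\[
\pi(i,j')=(i+b_j,\ j),\qquad\text{where }j=j'+a_i .
\]
This is a composition of two invertible maps. For $u=(i,j')$ and $v=(i',j)$, we have $\pi(u)=v$ if and only if $a_i=j-j'$ and $b_j=i'-i$. Let $C(u,v)$ be the set of the $M^2$ pairs with one vertex in group $j-j'$ of $A_i$ and one in group $i'-i$ of $B_j$. These sets are disjoint for distinct $(u,v)$.

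Let $x_S$ be the indicator that $S\subset K$, and let $\Pi$ be the permutation matrix of $\pi$. Then
\[
\Pi_{uv}=\sum_{S\in C(u,v)}x_S,\qquad\Pi_{uv}\Pi_{u'v'}=\sum_{S\in C(u,v)}\ \sum_{S'\in C(u',v')}x_{S\cup S'} .
\]
So $(\Pi,\Pi\otimes\Pi,\Pi\otimes\Pi)$ is a known linear function of the vector $x=(x_S)$, where $S$ ranges over the sets of size two to four that avoid the two parts set aside. The matrix of this function is nonnegative, and its row sums are at most $M^4$. A set can be written as $S\cup S'$ in at most four ways, and a two-element set in at most one way, so its column sums are at most $8$. Its operator norm is therefore at most $\sqrt{8M^4}\le3M^2$.

\emph{Gaussian data.} Guess the clique vertices $g_1,g_2$ in the two parts set aside. We repeat the rest of the reduction for each of the at most $N^2$ guesses. For each $S$ as above, read the bit of $S$, $S\cup\{g_1\}$ or $S\cup\{g_1,g_2\}$, whichever has four elements. Distinct sets $S$ read distinct bits. For the correct guess, the bit is $1$ if $x_S=1$, and is fair otherwise.

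Apply Lemma \ref{lem:gauss}(a) to every bit, and then apply Lemma \ref{lem:gauss}(b). Let $\tau=1/(3M^2\log N)$. Given $K$, and up to distance $N^{-\omega(1)}$, we obtain a noisy copy $F$ of $\tau\Pi$ and two noisy copies $T,T'$ of $\tau\,\Pi\otimes\Pi$, all independent. Under the null hypothesis, for every guess, we obtain three independent standard Gaussian arrays, with the same accuracy.

\emph{The graphs.} Draw $G^1$ uniformly, and draw the symbols of $G^2$ between seeds from their conditional distribution under $P$. Let $E_1$ be the $\Lambda L\times t^2$ matrix whose column $u$ is the signature of $u$ in $G^1$. Let $E_2$ be the matrix with $L$ rows that has a column $X_{uu'}$ for each ordered pair $u\ne u'$ of non-seed vertices.

An $n_1\times n_2$ matrix of independent fair signs has norm $O(\sqrt{n_1}+\sqrt{n_2})$ with high probability \cite[Theorem 4.4.5]{Vershynin}. The matrix $E_1$ is of this kind, and $E_2$ consists of two copies of such a matrix. So for a suitable absolute constant $C$, both norms are at most $B=C(\sqrt{(\Lambda+1)L}+n)$ with high probability. We abandon the guess if they are not.

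For each non-seed $v$, apply Lemma \ref{lem:gauss}(b) with $E_1$ to the vector $(F_{uv})_u$. The result is a noisy copy of $\tau/B$ times the signature of $\pi^{-1}(v)$. For each unordered pair $\{v,v'\}$, taken in a fixed order, apply it with $E_2$ to $(T_{uv,u'v'})_{u\ne u'}$. The result is a noisy copy of $(\tau/B)X_{\pi^{-1}(v)\pi^{-1}(v')}$. These applications use disjoint entries, so their noises are independent.

Now take the sign of every coordinate. It has correlation $2\Phi(\tau/B)-1\ge\tau/(2B)$ with the corresponding sign of $G^1$, where $\Phi$ is the normal distribution function. The hypothesis of the theorem gives $\rho B=O(n^{-\epsilon/2})$, whereas $\tau=n^{-\epsilon/3-o(1)}$. So this correlation exceeds $\rho$, and independent sign flips lower it to exactly $\rho$. Use the resulting signs as the remaining symbols of $G^2$. Under the planted hypothesis and for the correct guess, the scrambled instance is within distance $o(1)$ of the layered model.

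\emph{The test.} Run the matching algorithm. We may assume that $\hat\pi$ sends non-seed vertices to non-seed vertices. Compute
\[
\Gamma=t^{-2}\sum_{u,u'}T'_{u\hat\pi(u),\,u'\hat\pi(u')},
\]
and declare ``planted'' if $\Gamma>\log N$ for some guess. The sum has $t^4$ distinct entries, and their noise is independent of $\hat\pi$. Under the null hypothesis, $\Gamma$ is therefore standard normal up to distance $N^{-\omega(1)}$, and the test declares ``planted'' with probability $o(1)$.

Under the planted hypothesis, suppose that the algorithm $\gamma$-matches for the correct guess. Then $\Gamma$ has variance $1$ and mean at least $\tau\gamma^2n\gg\log N$. So the test declares ``planted'' with probability at least the success probability of the algorithm, minus $o(1)$. By Assumption \ref{as:hpc}, that success probability is $o(1)$.
\end{proof}

\begin{Corollary}
In the layered model, let $n^2\le L\le n^{O(1)}$ and $I=n^{-a}$, and fix $0<\epsilon<a<1$.
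\begin{enumerate}
\item With unlimited computation and no seeds, $\pi$ can be recovered exactly with high probability.
\item With $\lceil(1+\epsilon)n^a\log n\rceil$ seeds, all but $o(n)$ vertices can be matched in polynomial time with high probability.
\item Under Assumption \ref{as:hpc}, for every fixed $\gamma>0$, no polynomial-time algorithm with $\lfloor n^{a-\epsilon}\rfloor$ seeds $\gamma$-matches with probability bounded away from zero for all large $n$.
\end{enumerate}
\end{Corollary}
\begin{proof}
The second claim is Proposition \ref{prop:tms}. The third follows from Theorem \ref{th:layered}, applied with $\epsilon/2$, because $n-\lfloor n^{a-\epsilon}\rfloor$ takes every large integer value.

For the first claim, output the permutation $\sigma$ that maximizes $\sum_e\langle X_e,Y_{\sigma(e)}\rangle$. If $\sigma$ differs from $\pi$ at $j$ vertices, their scores differ in $R\ge Lj(n-2)/2$ products of signs. For $\pi$, these products are independent with mean $\rho$. For $\sigma$, they are fair signs that split into three classes of independent terms. By Hoeffding's inequality, the first sum exceeds $\rho R/2$ and the second does not, except with probability $4e^{-\rho^2R/72}$. There are at most $n^j$ such permutations, and $nL\rho^2\gg\log n$. A union bound completes the proof.
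\end{proof}

\section{Conclusion}
We have related the number of seeds needed for graph matching to the hardness of planted subgraph problems. Consider Erd\H{o}s-R\'enyi graphs of density $n^{-\alpha}$, $0<\alpha<1/2$, with $I\sim c\log n/n$ and $c>4$. Under Assumption \ref{as:pds}, the time needed to match them jumps from polynomial to more than $2^{O(n)}$ as the seed size falls below $\log n/I$. For $\alpha>1/3$, the existence of this jump for all such $c$ is equivalent to the assumption. For polynomially many, and at least $n^2$, layers and $I=n^{-a}$, the partite hypergraph planted clique conjecture implies that the exponent of the typicality bound is optimal. Two questions remain open: a converse for single-layer graphs of constant density, and a polynomial-time reduction from planted clique to the single-layer model.

\end{document}
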